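# From the disk to every genus in perturbative multi-matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We express every connected correlator, at every genus, of a Hermitian multi-matrix model in terms of its disk correlators alone. The potential is an arbitrary single-trace perturbation of the Gaussian, treated as a formal power series. The formula is the $n\to\infty$ limit of a finite sum over ribbon graphs. Its vertices are disk correlators, its edges are the inverse Gram matrix of the words of length at most $n$, and its coefficients are explicit integers. Neither the potential nor a spectral curve appears.

We also obtain a recursion in the Euler characteristic, and we identify exactly which 't Hooft diagrams are counted at finite $n$. The ribbon graph formula holds numerically wherever the diagram sums converge absolutely and the Gram matrices are invertible. This includes small convex perturbations of the GUE. The formal identities extend to ETH ensembles with a fixed Hamiltonian and finitely many energy windows. These results provide the general recursion that Jafferis, Kolchmeyer, Mukhametzhanov and Sonner hoped for in their study of JT gravity with matter.

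## 1 Introduction

In its generalized form, the eigenstate thermalization hypothesis (ETH) models a simple operator by a random matrix whose cumulants are fixed by thermal correlators [2]. In a holographic system these correlators come from the disk. Products of traces and corrections in the entropy come from wormholes, and invariance under local changes of basis does not determine them [3]. Jafferis, Kolchmeyer, Mukhametzhanov and Sonner [1] proposed to determine them by taking the ensemble to be a multi-matrix model with a single-trace potential. The required potential is an infinite series that is impractical to compute, so one would like to pass from the disk to other topologies without it.

For one matrix, and for special multi-matrix models with a spectral curve, topological recursion does this [4]. For a general potential, the available method is to solve the loop equations by inverting an infinite-dimensional operator built from the potential [5,6]. The authors of [1] found another route for two cylinder observables. They sorted diagrams by the least number of propagators crossed by a path between the boundaries, and rebuilt the classes with up to three crossings from disk correlators. They left the higher classes, the higher topologies and a general recursion open.

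We solve this problem for the integrals

$$\int dX_1\cdots dX_d\,\exp\Big(-N\operatorname{Tr}\Big[\tfrac12\sum_i X_i^2-v\Big]\Big),\qquad v=\sum_j t_jv_j , \tag{1.1}$$

where the $X_i$ are $N\times N$ Hermitian matrices and the $v_j$ are finitely many nonempty words in them. For $f_1,\dots,f_k$ in $\mathcal A=\mathbb C\langle X_1,\dots,X_d\rangle$, write

$$\langle \operatorname{Tr}f_1\cdots\operatorname{Tr}f_k\rangle_c=\sum_{g\ge0}N^{2-2g-k}\,W_{g,k}(f_1,\dots,f_k),\qquad \tau=W_{0,1}. \tag{1.2}$$

Unless stated otherwise, these are formal power series in the couplings $t_j$.

Let $\mathcal A_n$ be the span of the words of length at most $n$. The symmetric form $\tau(pq)$ is nondegenerate on $\mathcal A_n$. Let $K_n=\sum_\mu p_\mu\otimes p^\mu$ be its inverse, where $p_\mu$ and $p^\mu$ are dual bases.

Let $\mathcal R_{g,k}$ be the finite set of connected ribbon graphs of genus $g$ with $k$ labelled faces and one leg pointing into each face. Every vertex must be at least trivalent, counting legs. Given $\Gamma\in\mathcal R_{g,k}$, put $f_i$ on the $i$th leg and a copy of $K_n$ on each edge, with one tensor factor on each half-edge. At each vertex apply $\tau$ to the cyclically ordered product, and multiply over vertices. Call the result $Z^{(n)}_\Gamma$. Finally, let

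$$c(\Gamma)=\sum_{F}(-1)^{|F|},$$

where $F$ runs over the sets of edges that contain no cycle, including the empty set.

**Theorem 1.** *For $g\ge0$, $k\ge1$ and $(g,k)\ne(0,1)$,*

$$W_{g,k}(f_1,\dots,f_k)=\lim_{n\to\infty}\ \sum_{\Gamma\in\mathcal R_{g,k}}c(\Gamma)\,Z^{(n)}_\Gamma(f_1,\dots,f_k) \tag{1.3}$$

*as formal power series. The sum is exact through order $m$ in the couplings once $n\ge\sum_i\deg f_i+m\deg v$.*

By substitution, the theorem also covers potentials with infinitely many words, provided finitely many occur at each order in some formal parameters. Our other results are as follows.

- Theorem 2 identifies the diagrams counted at finite $n$. It places (1.3) in a family of identities, one of which is a recursion in $2g-2+k$.
- Theorem 3 shows that (1.3) holds numerically when the diagram sums converge absolutely and the forms $\tau(pq)$ remain nondegenerate. For small convex perturbations it computes the asymptotic expansion of the actual integral, with an error exponentially small in $n$.
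- Theorem 4 extends the formal identities to a fixed Hamiltonian with finitely many energy windows and energy-dependent couplings.

The idea of cutting along short paths and undoing the overcounting with an inverse multi-line propagator is due to [1]. For one matrix, distances in planar diagrams are known to be governed by Hankel determinants [7], and Budd has related boundary distances to chord diagrams [8]. The contraction $Z^{(n)}_\Gamma$ is a truncated version of the usual ribbon graph state sum [9], and the numbers $c(\Gamma)$ occur in work of Smillie and Vogtmann [10]. Our proof combines Hatcher's surgery of arcs [11] with the greedy choice of short homology generators [12]. The use of $\ell^2$-Euler characteristics of stabilizers follows Magee and Puder's treatment of unitary integrals [13].

Section 2 reviews the diagrams, and Section 3 explains the mechanism on the cylinder. Section 4 states the general identity, which is proved in Sections 5 and 6. Section 7 treats convergence and a fixed Hamiltonian. Section 8 illustrates the formula in the $q$-deformed model of [1].

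## 2 Multi-matrix models and their diagrams

### 2.1 Curves on surfaces

All surfaces are compact and oriented, with nonempty boundary. Homeomorphisms and isotopies fix the boundary pointwise, and $\operatorname{Mod}(S)$ is the mapping class group. Curves are piecewise linear and in general position. We call two arcs disjoint if they meet at most in endpoints. We use three standard facts [14,15].

**(S1)** Finitely many isotopy classes of embedded arcs and non-contractible embedded closed curves can be realized so that every pair is in minimal position, meaning that it crosses as few times as possible. Two disjoint, isotopic, non-contractible arcs cobound a disk.

**(S2)** Take two families, each made of disjoint such curves, with no endpoint shared between the families. They are in minimal position exactly when they form no bigon. This position is unique up to an isotopy of the surface.

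**(S3)** The Dehn twist about a non-contractible embedded closed curve has infinite order. A homeomorphism that preserves a graph cutting the surface into disks is isotopic to the identity.

### 2.2 't Hooft diagrams

Write a word on each boundary circle of a surface, with each letter at a point. A *diagram* is a finite family of disjoint embedded arcs and non-contractible closed curves, called propagators. Each has a colour in $\{1,\dots,d\}$. The endpoints of the propagators are exactly the letters, with one endpoint at each letter and matching colours. A diagram *fills* if it cuts the surface into disks.

Let $W^0_{g,k}$ denote the Gaussian correlators. By Wick's theorem, $W^0_{g,k}$ evaluated on words counts the filling diagrams on a surface of genus $g$ with $k$ boundaries, up to homeomorphism. Expanding (1.1) gives

$$W_{g,k}(f_1,\dots,f_k)=\sum_{m\ge0}\frac1{m!}\sum_{j_1,\dots,j_m}t_{j_1}\cdots t_{j_m}\,W^0_{g,k+m}(f_1,\dots,f_k,v_{j_1},\dots,v_{j_m}). \tag{2.1}$$

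By multilinearity we may take the $f_i$ to be words. Let $\Sigma$ be the surface of genus $g$ whose boundaries carry $f_1,\dots,f_k$. Mark a point $x_i$ between the last and first letters of $f_i$, and set $M=\{x_1,\dots,x_k\}$. A term of (2.1) lives on the surface $S$ obtained from $\Sigma$ by making $m$ labelled holes, which carry $v_{j_1},\dots,v_{j_m}$.

### 2.3 The gluing kernel

Suppose a word $X_w$ is written on a boundary interval. A *petal* is a propagator that cuts off a disk together with part of that interval. The petals form a noncrossing partial pairing $\pi$ of equal letters, with no unpaired letter inside a pair. Define the Wick polynomials $U_w$ by the triangular relations

$$X_w=\sum_\pi U_{w\setminus\pi},$$

where $\pi$ runs over all such pairings. Removing or adding petals does not affect whether a diagram fills. By induction on $|w|$, inserting $U_w$ in a Gaussian correlator therefore counts the diagrams with no petal on that interval.

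Let $\bar u$ be the reversal of $u$. A disk with two sides and no petals carries only parallel propagators. Hence the Gram matrix satisfies

$$(G_n)_{uw}:=\tau(U_{\bar u}U_w)=\delta_{uw}+E_{uw},\qquad |u|,|w|\le n,$$

where $E_{uw}$ is the part of the disk correlator with at least one hole. So $G_n$ is invertible as a formal series, and

$$K_n=\sum_{u,w}(G_n^{-1})_{uw}\,U_u\otimes U_{\bar w}=\sum_{s\ge0}(-1)^s\sum_{u,w}(E^s)_{uw}\,U_u\otimes U_{\bar w}. \tag{2.2}$$

This is a noncommutative Christoffel–Darboux kernel; compare [16]. We write copies of it as $a\otimes a'$, $b\otimes b'$ and so on, with the sums implied.

## 3 Warming up with the cylinder

The set $\mathcal R_{0,2}$ has two elements. Each is a circle with a leg on either side. If the legs meet the circle at one vertex then $c=1$, and otherwise $c=-1$. Theorem 1 reads

$$W_{0,2}(f_1,f_2)=\lim_{n\to\infty}\big[\tau(f_1af_2a')-\tau(f_1ab)\,\tau(f_2a'b')\big].$$

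Let $L_f$ and $R_f$ denote left and right multiplication, and let $\Pi_n$ be the $\tau$-orthogonal projection onto $\mathcal A_n$. The formula becomes

$$W_{0,2}(f_1,f_2)=\lim_{n\to\infty}\operatorname{Tr}_{\mathcal A_n}\big[\Pi_nR_{f_2}(1-\Pi_n)L_{f_1}\big]. \tag{3.1}$$

For one matrix, $L_X=R_X$ is a Jacobi matrix, and the limit is the universal one-cut covariance [17]. Equation (3.1) extends it to any number of interacting matrices.

The mechanism is informally as follows. Given a diagram, let $\ell_j$ be the least number of propagators crossed by a path from $x_1$ to $x_2$ that winds $j$ times. The first graph counts the diagram once for each $j$ with $\ell_j\le n$. The second counts it once for each consecutive pair of such $j$. These $j$ form an interval, so the difference is $1$ when the interval is nonempty.

The difference is thus the Euler characteristic of a contractible space of cuts. We now construct such a space for every topology.

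## 4 The genus expansion from the disk

Let $\mathcal H=H_1(\Sigma,\partial\Sigma;\mathbb Z/2)$, which has dimension $\rho=2g+k-1$. A *cut* is an embedded arc with endpoints in $M$, possibly equal, whose class in $\mathcal H$ is nonzero. Equivalently, the arc does not separate $\Sigma$. A *cut system* is a set of distinct isotopy classes of cuts with disjoint representatives. Its rank is the dimension of its span in $\mathcal H$. For $1\le r\le\rho$, define

$$c_r(\alpha)=\sum_{\alpha'\subset\alpha,\ \operatorname{rk}\alpha'\ge r}(-1)^{|\alpha|-|\alpha'|}. \tag{4.1}$$

We use the same definitions on $S$, taking isotopies in $S$ and homology classes in $\mathcal H$. The arc ends at a marked point are linearly ordered. A mapping class that preserves a cut system therefore fixes each of its arcs, with orientation, and no symmetry factors will arise.

A cut system on $\Sigma$ has at most $6g-6+4k$ arcs, the number in an ideal triangulation. There are thus finitely many $\operatorname{Mod}(\Sigma)$-orbits $[\alpha]$. Cut $\Sigma$ along $\alpha$, and put the two factors of a copy of $K_n$ on the two sides of each arc. Every boundary circle of every piece now carries a cyclic product. Evaluate the appropriate $W_{g',k'}$ on each piece, multiply, and call the result $Z^{(n)}_\alpha$.

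Given a diagram $D$ on $S$, the length $|e|$ of a path $e$ is its number of crossings with $D$. Let $\lambda_r(D)$ be the least $n$ such that the paths of length at most $n$ with endpoints in $M$ span at least $r$ dimensions of $\mathcal H$. Let $W^{(r,n)}_{g,k}$ be the sum (2.1) restricted to the filling diagrams with $\lambda_r(D)\le n$.

**Theorem 2.** *For $k\ge1$, $1\le r\le 2g+k-1$ and every $n\ge0$, as formal power series,*

$$\sum_{[\alpha]}c_r(\alpha)\,Z^{(n)}_\alpha(f_1,\dots,f_k)=W^{(r,n)}_{g,k}(f_1,\dots,f_k). \tag{4.2}$$

To remove the cutoff, take a spanning tree in the graph dual to a filling diagram. The tree paths between marked points and the fundamental loops based at $x_1$ span $\mathcal H$. Each of them crosses each propagator at most twice. With $m$ holes, this gives

$$\lambda_r(D)\le\sum_i\deg f_i+m\deg v. \tag{4.3}$$

Hence the right side of (4.2) tends to $W_{g,k}$ order by order.

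### 4.1 The closed formula

Take $r=\rho$. If all pieces of $\alpha$ are disks, then $\alpha\cup\partial\Sigma$ is the one-skeleton of a cell decomposition, so $\alpha$ has rank $\rho$. Suppose instead that some piece is not a disk. It then contains a closed curve that is crossed exactly once by another closed curve or by a path between marked points. Intersection with the first curve is a nonzero functional on $\mathcal H$ that vanishes on $\alpha$, so the rank is less than $\rho$.

Only decompositions into disks therefore contribute. Their dual graphs are exactly the elements of $\mathcal R_{g,k}$ without a separating edge. Deleting arcs leaves a decomposition into disks exactly when the dual edges contain no cycle, so $c_\rho(\alpha)=c(\Gamma)$. A graph with a separating edge has $c(\Gamma)=0$, because adding or removing that edge reverses the sign of each term. Thus Theorem 2 and (4.3) imply Theorem 1.

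### 4.2 The recursion

Take $r=1$. Then $c_1(\alpha)=(-1)^{|\alpha|-1}$ for nonempty $\alpha$, and

$$W_{g,k}=\lim_{n\to\infty}\sum_{[\alpha]\neq\emptyset}(-1)^{|\alpha|-1}Z^{(n)}_\alpha . \tag{4.4}$$

The first cut raises the Euler characteristic by one, and later cuts cannot lower that of a piece. So (4.4) is a recursion in $2g-2+k$, with the disk as its only initial condition.

### 4.3 Example: the disk with a handle

The set $\mathcal R_{1,1}$ has four elements. The leg sits at a vertex or on an edge, of either the figure-eight or the theta graph. We obtain

$$\begin{aligned}W_{1,1}(f)=\lim_{n\to\infty}\big[&\tau(faba'b')-2\,\tau(fabc)\,\tau(a'b'c')-\tau(fab)\,\tau(a'cb'c')\\&+2\,\tau(fab)\,\tau(a'ce)\,\tau(b'c'e')\big].\end{aligned}$$

As a check, take one Gaussian matrix and $f=X^6$.

| $n$ | the four terms | total |
|---|---|---|
| 1 | $75-2\cdot47-52+2\cdot38$ | 5 |
| 2 | $339-2\cdot231-235+2\cdot183$ | 8 |
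| 3 | $931-2\cdot642-683+2\cdot523$ | 10 |

There are ten genus one gluings of a hexagon. Five have $\lambda_2=1$, three have $\lambda_2=2$ and two have $\lambda_2=3$, as Theorem 2 requires.

## 5 Cutting and gluing diagrams

Let $D$ be an isotopy class of diagrams on $S$, filling or not. A cut system $\gamma$ on $S$ is *short* if each of its arcs has a representative of length at most $n$. The pair $(D,\gamma)$ is *rigid* if, in minimal position, $D\cup\gamma$ cuts $S$ into disks.

**Proposition 5.1.** *The left side of (4.2) equals*

$$\sum_{m\ge0}\frac1{m!}\sum_{j_1,\dots,j_m}t_{j_1}\cdots t_{j_m}\sum_{[D,\gamma]}c_r(\gamma), \tag{5.1}$$

*where the last sum is over the $\operatorname{Mod}(S)$-orbits of rigid pairs with $\gamma$ short. There are finitely many such orbits.*

*Proof.* **Parallel copies.** Insert (2.2) on every arc $a\in\alpha$. The term of order $s_a$ replaces $a$ by $s_a+1$ parallel copies and has sign $(-1)^{s_a}$. Each copy carries $\sum_{|w|\le n}U_w\otimes U_{\bar w}$. Each strip between consecutive copies is a disk with at least one hole.

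**Holes.** Expand every piece and every strip by (2.1). The product of the factorials becomes $1/m!$ times a sum over the ways of distributing $m$ labelled holes.

An orbit $[\alpha]$, together with multiplicities and a distribution that leaves no strip empty, specifies exactly one $\operatorname{Mod}(S)$-orbit of cut systems $\gamma$ on $S$. Indeed, the copies are non-isotopic in $S$ by (S1), and any two placements of the same labelled holes in a connected piece differ by a homeomorphism of that piece. Conversely, we recover the data from $\gamma$ by filling in the holes and grouping the arcs that become parallel.

**Propagators.** Fix $\gamma$. By Section 2, the product of Gaussian correlators counts filling diagrams on the pieces, up to homeomorphisms of the pieces. These diagrams have no petals on the cut sides. They have matching words of length at most $n$ on the two sides of each arc.

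Glue them to a family of curves $D$ on $S$. If $D$ formed a bigon with an arc of $\gamma$, an innermost bigon would be a petal, so there is no bigon. A contractible closed component of $D$ would have to meet $\gamma$ and would then form a bigon, so there is no such component. Thus $D$ is a diagram in minimal position with $\gamma$, the pair is rigid, and $\gamma$ is short.

Conversely, put a rigid pair with $\gamma$ short in minimal position and cut along $\gamma$. By the uniqueness in (S2), this inverts the gluing. At fixed $m$ all the choices above are finite in number.

**Signs.** The rank of a subset of $\gamma$ depends only on which arcs of $\alpha$ keep at least one copy. In (4.1), deleting all copies of $a$ contributes $(-1)^{s_a+1}$. The ways of keeping at least one contribute $(-1)^{s_a}$ in total. Hence $c_r(\gamma)=c_r(\alpha)\prod_a(-1)^{s_a}$, which is the coefficient found above. ∎

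## 6 Counting each diagram once

Fix a diagram $D$ on $S$. Let $\mathcal P(D)$ be the set of short cut systems of rank at least $r$, ordered by inclusion. We identify a poset with the simplicial complex of its chains. Recall that two order-preserving maps with $\phi\le\phi'$ are homotopic.

### 6.1 The space of short cuts

**Lemma 6.1.** *Let $L$ be a proper subspace of $\mathcal H$. Among the paths in $S$ with endpoints in $M$ and class outside $L$, some path $\beta$ of least length is a cut. Suppose a point $z\notin D$ divides $\beta$ into paths $\beta_1$ and $\beta_2$, both directed towards $z$. Then every path $e$ from $z$ to $M$ satisfies*

$$|e|\ge\min(|\beta_1|,|\beta_2|). \tag{6.1}$$

*Proof.* Choose a shortest path with the fewest double points. If it has a double point, traverse the loop based there in the opposite direction and round off the two corners. This removes the double point and preserves both the length and the class modulo 2. So $\beta$ is embedded.

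The classes of $\beta_1e$ and $\beta_2e$ add up to that of $\beta$, so one of them lies outside $L$. That path has length at least $|\beta_1|+|\beta_2|$, which gives (6.1). ∎

**Proposition 6.2.** *The poset $\mathcal P(D)$ is empty if $\lambda_r(D)>n$, and contractible if $\lambda_r(D)\le n$.*

*Proof.* The first statement follows from the definitions. Assume $\lambda_r(D)\le n$, and let $Q$ be a finite subposet, possibly empty. We show that $\mathcal P(D)$ is nonempty and that the inclusion of $Q$ is null-homotopic. This suffices by Whitehead's theorem, since every sphere maps into a finite subposet.

We work with actual arcs rather than isotopy classes. A *drawing* consists of:

- a finite set $B$ of cuts of length at most $n$;
- subsets $\phi(\gamma)\subset B$, increasing with $\gamma\in Q$, each made of disjoint arcs and of rank at least $r$;
- a set $\phi_0\subset B$ of disjoint arcs, contained in every $\phi(\gamma)$.

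Taking isotopy classes gives an order-preserving map $[\phi]:Q\to\mathcal P(D)$. By (S1), the inclusion of $Q$ comes from a drawing with $\phi_0=\emptyset$. If $\operatorname{rk}\phi_0\ge r$, then $[\phi_0]\in\mathcal P(D)$ and $[\phi]\ge[\phi_0]$, so $[\phi]$ is null-homotopic. It is therefore enough to raise the rank of $\phi_0$, whenever it is below $r$, without changing the homotopy class of $[\phi]$.

Let $L$ be the span of $\phi_0$, and take $\beta$ from Lemma 6.1. Since $\dim L<r$ and $\lambda_r(D)\le n$, we have $|\beta|\le n$.

Suppose the arcs of $B$ cross $\beta$. Either the first crossing lies in the first half of $\beta$, measured by length, or the last crossing lies in the second half. Reversing $\beta$ if necessary, we may assume that the first crossing $z$ has $|\beta_1|\le|\beta_2|$, where $\beta_1$ is the initial segment. Let $a\in B$ be the arc through $z$, and let $a_1,a_2$ be its two parts, directed away from $z$.

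Push $\beta_1a_1$ and $\beta_1a_2$ slightly off $a\cup\beta_1$. This gives arcs $a_1'$ and $a_2'$ that bound a thin triangle with $a$. They have four properties.

1. They are embedded. They are disjoint from each other, from $a$, and from every arc of $B$ that is disjoint from $a$. This holds because no arc of $B$ crosses $\beta_1$ before $z$.
2. They have length at most $n$. By (6.1), $|a_1'|=|\beta_1|+|a_1|\le|a_2|+|a_1|=|a|$, and likewise for $a_2'$.
3. Their classes in $\mathcal H$ add up to the class of $a$.
4. Together they cross $\beta$ one time fewer than $a$ does.

Discard either new arc if its class is zero. Add the remaining ones to $B$, and to each of the sets $\phi(\gamma)$ and $\phi_0$ that contains $a$. Then delete $a$ everywhere. By properties 1–3, both steps produce drawings and no span decreases. Each step replaces $[\phi]$ by a comparable, hence homotopic, map.

Repeat this with the same $\beta$. By property 4, after finitely many repetitions no arc of $B$ crosses $\beta$. Now add $\beta$ to $B$, to $\phi_0$ and to every $\phi(\gamma)$. The homotopy class is again unchanged, and the span of $\phi_0$ strictly contains $L$. ∎

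### 6.2 Diagrams that do not fill

Gluing filling diagrams can produce a diagram that does not fill. Such diagrams are absent from the matrix model, so we must show that they cancel in (5.1).

**Lemma 6.3.** *Let $\gamma$ be a cut system on $S$, possibly empty. The stabilizer of $(D,\gamma)$ in $\operatorname{Mod}(S)$ is trivial if the pair is rigid. Otherwise it has an infinite normal abelian subgroup.*

*Proof.* Put the pair in minimal position. By (S2), each element of the stabilizer is represented by a homeomorphism preserving $D$ and $\gamma$. The rigid case then follows from (S3).

Otherwise, take the regions that are not disks, and push their boundary circles slightly inside them. None of the resulting curves is contractible. To see this, note that each component of $D\cup\gamma\cup\partial S$ either contains a boundary circle or is a non-contractible closed curve. A disk bounded by one of our curves could contain no such component, and the region would then be a disk.

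The Dehn twists about these disjoint curves commute and fix the pair. They generate an infinite group by (S3). The stabilizer permutes the curves, so it normalizes this group. ∎

### 6.3 Proof of Theorem 2

For $\gamma\in\mathcal P(D)$, let $\mu(\gamma)$ be the sum of $(-1)^p$ over the chains $\gamma_0<\dots<\gamma_p=\gamma$ in $\mathcal P(D)$. Set $\mu=0$ on short systems of rank below $r$.

The elements of $\mathcal P(D)$ contained in a short system $\gamma$ form a cone if $\operatorname{rk}\gamma\ge r$, and the empty set otherwise. So $\sum_{\gamma'\subset\gamma}\mu(\gamma')$ equals $1$ in the first case and $0$ in the second. Inclusion–exclusion gives $\mu(\gamma)=c_r(\gamma)$.

The group $\operatorname{Stab}(D)$ acts on $\mathcal P(D)$. The stabilizer of a chain is that of its largest element, and it fixes the chain pointwise. By Lemma 6.3, it is trivial exactly when the largest element forms a rigid pair with $D$. The total coefficient of the orbit of $D$ in (5.1) is therefore

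$$\sum_{\text{free orbits of simplices }\sigma\text{ of }\mathcal P(D)}(-1)^{\dim\sigma}. \tag{6.2}$$

This sum is finite by Proposition 5.1. It is empty if $\lambda_r(D)>n$, so assume $\lambda_r(D)\le n$. Then $\mathcal P(D)$ is contractible.

If $D$ fills, $\operatorname{Stab}(D)$ is trivial and (6.2) is the Euler characteristic of $\mathcal P(D)$, which is $1$.

If $D$ does not fill, then $\operatorname{Stab}(D)$ and every nontrivial simplex stabilizer have an infinite normal abelian subgroup. Lemma A.1 in the appendix shows that (6.2) is $0$.

Thus (5.1) counts each filling diagram with $\lambda_r(D)\le n$ once, and nothing else. ∎

## 7 Convergent integrals and ETH ensembles

### 7.1 Convergence

**Theorem 3.** *Fix $(g,k)$ as in Theorem 1, words $f_1,\dots,f_k$ and complex couplings $t$. Suppose that the series $W_{g,k}(f_1,\dots,f_k)$ and all the series $\tau(X_w)$ converge absolutely at $t$. Suppose also that every $G_n$ is invertible at $t$. Then:*

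1. *Equation (1.3) holds numerically. If all $t_j\ge0$, the approximations are nondecreasing in $n$.*
2. *If $W_{g,k}(f_1,\dots,f_k)$ also converges absolutely at $\theta t$ for some $\theta>1$, the error is $O(\theta^{-n/\deg v})$.*

*The invertibility assumption is automatic if $\tau(p^*p)\ge0$ for all $p\in\mathcal A$, where $X_i^*=X_i$.*

*Proof.* Multiply (4.2), with $r=\rho$, by $(\det G_n)^{6g-6+4k}$. The left side becomes a polynomial in disk correlators, so the identity relates absolutely convergent series and holds at $t$. Divide by the determinant again.

The sum in (1.3) is now the sum of the weights of the filling diagrams with $\lambda_\rho\le n$. By (4.3), each omitted diagram has more than $(n-\sum_i\deg f_i)/\deg v$ holes. Both assertions follow.

For the last statement we use an argument of the kind given in [18]. The planar loop equation is

$$\tau\big((X_i-\mathcal D_iv)\,p\big)=(\tau\otimes\tau)(\partial_ip).$$

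On words, $\partial_ip=\sum_{p=uX_iw}u\otimes w$ and $\mathcal D_ip=\sum_{p=uX_iw}wu$.

Let $\mathcal I$ be the two-sided ideal of those $p$ with $\tau(qp)=0$ for all $q$. For $p\in\mathcal I$, the loop equation applied to $qp$ shows that $(\mathrm{id}\otimes\tau)\partial_ip\in\mathcal I$. On the top-degree part of $p$, this operation deletes a final letter $X_i$. Starting from a nonzero $p$ and choosing the indices suitably, we would reach a nonzero constant in $\mathcal I$. Hence $\mathcal I=0$.

If $\tau$ is positive, a null vector $p$ of the form on $\mathcal A_n$ has $\tau(p^*p)=0$. It lies in $\mathcal I$ by Cauchy–Schwarz, and so vanishes. ∎

Now fix $\kappa>0$, and suppose that $\operatorname{Tr}[\frac{1-\kappa}2\sum_iX_i^2-v]$ is real and convex for every $N$. Fix $g$ and the $f_i$. For sufficiently small couplings, the series above converge absolutely and give the coefficients, through genus $g$, of the large $N$ expansion of the actual integral; see [5] and [6, Theorems 1.2 and 1.3]. In this case $\tau$ is a limit of expected normalized traces, so it is positive. Theorem 3 therefore applies with exponential convergence. In particular, (3.1) is the covariance in the multi-matrix central limit theorem of [5].

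### 7.2 A fixed Hamiltonian

Let $P_1,\dots,P_p$ be fixed orthogonal projections onto energy windows, with $\sum_aP_a=1$ and $\operatorname{Tr}P_a=\nu_aN$, where $\nu_a>0$. Let $\mathcal A$ now be spanned by the words

$$P_{a_0}X_{i_1}P_{a_1}\cdots X_{i_l}P_{a_l},$$

to which we assign length $l$. Taking $v$ in this algebra allows the couplings to depend on the energy windows.

**Theorem 4.** *Theorems 1 and 2 hold for this algebra, as formal power series, when the $f_i$ and $v_j$ are words with $a_0=a_l$.*

*Proof.* Each region of a diagram now carries a label $a$, which must agree with the projections along its boundary. In a filling diagram a region has weight $\nu_a$. Define $U_w$ as before, using pairings compatible with the labels and including the weights of the regions inside the petals.

The Gaussian Gram matrix is diagonal, with entries $\nu_{a_0}\cdots\nu_{a_l}$. So in Proposition 5.1, each parallel copy of an arc carries an extra factor $1/\nu_a$ for each interval into which the propagators divide it.

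A region $R$ of the glued diagram is assembled from disks along these intervals. Its total weight is $\nu_a^{\#\text{disks}-\#\text{intervals}}=\nu_a^{\chi(R)}$. This does not depend on the cut system, and it is the correct weight when $D$ fills. The Dehn twists in Lemma 6.3 preserve the labels, so Section 6 applies unchanged. ∎

Here $n$ counts only the operator lines that a cut crosses, as in the classification of [1].

## 8 The double-trumpet of the $q$-deformed model

We illustrate the method in a model whose disk correlators are simple and whose potential is not. The $q$-deformed model of [1] has two matrices, $A$ and $B$. Its disk correlators are sums over chord diagrams, with crossing weights $q$ for two $A$ chords, $q_B$ for two $B$ chords and $\tilde q$ for one of each. We treat these weights as formal parameters. The order-by-order construction of [1, Section 7] gives a potential with finitely many words at each order (see also [19]), so (3.1) applies.

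Set $x=\sqrt{1-q}\,A$, and define $C_s(z+z^{-1})=z^s+z^{-s}$ for $s\ge1$. We compute $W_{0,2}(C_s(x),C_{s'}(x))$.

In the Fock representation [20], $\mathcal A$ has a basis labelled by words $A^{n_0}BA^{n_1}\cdots BA^{n_m}$, and $\Pi_n$ truncates the length. With a suitable normalization, $L_x$ either raises $n_0$ with weight $1$, or lowers some $n_j$ with weight

$$\tilde q^{\,j}q^{n_0+\dots+n_{j-1}}(1-q^{n_j}).$$

The operator $R_x$ is its mirror image.

Consider first $m\ge1$. In (3.1) the left action must raise $n_0$, so the right action must lower it. The corresponding weight has order at least $m+n_1+\dots+n_m-s-s'$. At any fixed order, $m$ and $n_1,\dots,n_m$ are therefore bounded, while $n_0\to\infty$. Terms that lower one of $n_1,\dots,n_{m-1}$ do not contribute to the trace.

Let $z$ raise $n_0$, and write $j=n_m$. In the limit,

$$L_x=z+z^{-1},\qquad R_x=J(yz^{-1}),\qquad y=\tilde q^{\,m}q^{n_1+\dots+n_{m-1}},$$

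where $J(\eta)e_j=e_{j+1}+\eta q^je_j+(1-q^j)e_{j-1}$. The operator $z^s$ crosses the cutoff for exactly $s$ values of $n_0$. The contribution at fixed $y$ is therefore $s\,y^s$ times the coefficient of $\eta^s$ in $\operatorname{Tr}C_{s'}(J(\eta))$.

Let $J_l$ be the $l\times l$ truncation of $J$. Its characteristic polynomial is a continuous big $q$-Hermite polynomial. Their generating function [21, §14.18] reads

$$\sum_{l\ge0}\frac{u^l}{(q;q)_l}\det(1-\zeta J_l+\zeta^2)=\frac{(\eta\zeta u;q)_\infty}{(u;q)_\infty(\zeta^2u;q)_\infty}.$$

Multiplying by $1-u$ and setting $u=1$ shows that the determinant tends to $(\eta\zeta;q)_\infty/(\zeta^2;q)_\infty$. Take logarithms, using $\log(1-\zeta J+\zeta^2)=-\sum_s C_s(J)\zeta^s/s$. The required coefficient is $\delta_{ss'}/(1-q^s)$.

For $m=0$, both actions become $z+z^{-1}$ and the contribution is $s\,\delta_{ss'}$. Summing over $m$ and $n_1,\dots,n_{m-1}$ gives

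$$W_{0,2}\big(C_s(x),C_{s'}(x)\big)=s\,\delta_{ss'}\sum_{m\ge0}\Big(\frac{\tilde q^{\,s}}{1-q^s}\Big)^m=s\,\delta_{ss'}\,\frac{1-q^s}{1-q^s-\tilde q^{\,s}}.$$

This is the empty double-trumpet proposed in [1, Section 9.1], to all orders in the three parameters.

## 9 Discussion

### 9.1 Summary of results

In any perturbative single-trace Hermitian matrix model, wormhole amplitudes are obtained by sewing disks with the resolution of the identity defined by the disk inner product. A single sewing overcounts, because a diagram can be cut in many ways. The coefficients $c_r$ turn this overcounting into the Euler characteristic of the space of short cuts, and that space is contractible. Closed surfaces are covered too, since the genus $g$ free energy satisfies $\partial F_g/\partial t_j=W_{g,1}(v_j)$.

### 9.2 Future directions

Our numerical statements require absolute convergence of the diagram sums. We have not proved (1.3) at strong coupling or in a double-scaling limit. In particular, we do not settle the conjecture of [1] that the Selberg model reproduces the scalar determinant of JT gravity. In that limit the Gram matrices degenerate. Theorem 2 turns the question, at each $n$, into one about the contribution of the nearly null states of $G_n$.

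It would also be useful to find the analogue of (1.3) for real symmetric and for unitary matrices. Our proof uses both orientability and Gaussian propagators, so neither case follows directly.

## Appendix A. An Euler characteristic lemma

The following is a standard consequence of the Cheeger–Gromov vanishing theorem. A similar statement is used in [13].

**Lemma A.1.** *Let a countable group $\Lambda$ act on a contractible simplicial complex, with each simplex stabilizer fixing its simplex pointwise. Suppose that $\Lambda$ and every nontrivial simplex stabilizer have an infinite normal abelian subgroup. If there are finitely many free orbits of simplices, then the sum of $(-1)^{\dim\sigma}$ over these orbits is zero.*

*Proof.* Let $\mathcal N\Lambda$ be the group von Neumann algebra. Since the complex is contractible, there is a spectral sequence [22, VII.7]

$$E^1_{p,q}=\bigoplus_{[\sigma],\ \dim\sigma=p}H_q(\Lambda_\sigma;\mathcal N\Lambda)\ \Longrightarrow\ H_{p+q}(\Lambda;\mathcal N\Lambda).$$

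The von Neumann dimension is additive on exact sequences and direct sums. The dimension of $H_q(\Lambda_\sigma;\mathcal N\Lambda)$ is the $q$th $\ell^2$-Betti number of $\Lambda_\sigma$ [23, Theorems 6.7 and 6.54]. All $\ell^2$-Betti numbers vanish for a group with an infinite normal amenable subgroup; see [24] and [23, Theorem 7.2].

Hence $\dim E^1_{p,q}=0$ for $q>0$, and $\dim E^1_{p,0}$ is the number of free orbits of $p$-simplices. The limit has dimension zero in every degree. The alternating sum of dimensions is finite and is preserved from page to page, so it vanishes. ∎
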